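\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ctP}{\widetilde{\cP}}
\newcommand{\Pad}{\cP_{\rm ad}}
\newcommand{\Phy}{\cP_{\rm hy}}
\newcommand{\Ehy}{\mathcal{E}_{\rm hy}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{On Schwarz Methods for Inf-Sup Stable Problems\\ in Banach Spaces}
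\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the condition number estimate of Feng and Lorton for additive Schwarz operators in Banach spaces. The smallness condition that they impose on overlapping decompositions is shown never to hold, and it is replaced in two ways. First, for stable decompositions with bounded assembly, the additive operator is uniformly invertible if and only if the local forms satisfy an inf-sup condition on the decompositions of zero. Second, we give a sufficient condition that can be checked for conforming finite elements. Suppose that the global, coarse and local problems are inf-sup stable in $W^{1,p}$, that the coarse space has an Aubin--Nitsche property, and that the subdomains form sufficiently many staggered classes. Then the additive operator with a large fixed coarse weight is uniformly well conditioned, and the hybrid method converges at a uniform rate. Neither symmetry nor coercivity is assumed. For a well-posed convection-diffusion-reaction model on a box, with symmetric meshes and a diffusion coefficient that may change sign, we verify the hypotheses for each $1<p<\infty$ and all fine enough coarse meshes, and we allow any coarse weight. The condition on the classes cannot be dropped: for the planar Laplacian with three classes, the condition number in $W^{1,6}$ is unbounded under mesh refinement.
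\end{abstract}

\noindent{\bf Key words.} additive and hybrid Schwarz methods, inf-sup condition, Banach spaces, sign-changing coefficients, condition number estimates.

\smallskip
\noindent{\bf AMS subject classifications.} 65N55, 65F10

\section{Introduction}\label{sec-1}
Schwarz methods solve a boundary value problem by combining solutions of smaller problems on subdomains, usually together with one coarse problem. For symmetric positive definite (SPD) problems their analysis is classical \cite{TW05,Xu92}. The local solvers are orthogonal projections in the energy inner product, so their contributions cannot cancel, and a stable decomposition yields a lower bound for their sum.

Most extensions of this theory retain a positive definite part. Cai and Widlund \cite{CW92} treat lower order perturbations of an SPD form on a fine enough coarse mesh. Spectral coarse spaces for such problems are analyzed in \cite{BDGMS,CDFGL}, and Spillane \cite{Sp23} preconditions the symmetric part of a coercive problem. Nataf and Parolin \cite{NP24} construct spectral coarse spaces for general matrices and obtain bounds in an inner product norm that involve the norm of the coarse projection. The work closest to ours is that of Galkowski and Spence \cite{GS25}; see also \cite{GST26}. They require only inf-sup stability of the local problems, and show that a hybrid operator is close to the identity in $H^1$ if the coarse Galerkin error is small in $L^2$ and the mesh size is small relative to the overlap. Their preconditioner contains two families of cutoff functions, on which their proof depends. Outside Hilbert spaces, there are results for the nonlinear $p$-Laplacian \cite{LP22} and for multigrid methods in $L^p$ and $W^{1,p}$ \cite{MG26}.

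Feng and Lorton \cite{FL13} proposed a Schwarz framework in Banach spaces whose standing assumptions are just continuity and inf-sup conditions. Their main theorem bounds the condition number of the additive operator $\Pad$ for direct sums, and also for overlapping decompositions under an approximability assumption with a small constant. We shall see that this constant is never small enough. The overlapping case of their problem therefore remained open.

The goal of this paper is to treat that case. Our results are as follows.
\begin{itemize}
\item[(i)] For stable decompositions with bounded assembly, $\|\Pad^{-1}\|$ is bounded above and below in terms of a single inf-sup constant (Theorem \ref{thm1}). The estimate of \cite{FL13} for direct sums is a special case.
\item[(ii)] With scaled exact local solvers, it is enough that the projections be bounded, that approximability hold on average, and that the coarse weight be large (Theorem \ref{thm2}). For inf-sup stable conforming finite elements with an Aubin--Nitsche coarse space, averaged approximability follows from the geometry of the cover (Theorem \ref{thm3}).
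\item[(iii)] For a nonsymmetric model problem whose principal part may be indefinite, the textbook two-level operator is uniformly well conditioned in $W^{1,p}$, for any given $1<p<\infty$, once the number $L$ of subdomain classes is large and the coarse mesh is fine enough. The hybrid method has convergence factor $O(1/L)$ (Theorem \ref{thm4}).
\item[(iv)] For the planar Laplacian and $p>2$, the order $1/L$ is sharp and $L$ must grow with $p$ (Theorem \ref{thm5}).
\end{itemize}
To our knowledge, Theorems \ref{thm3} and \ref{thm4} are the first condition number bounds for two-level additive Schwarz operators in $W^{1,p}$, $p\neq2$, that are uniform in the mesh size and the number of subdomains. Compared with \cite{GS25}, they cover the additive method, use no cutoff functions in the preconditioner, and do not need the mesh size to be small relative to the overlap. The price is that a point may lie in $L$ subdomains. The constants depend on the inf-sup constants, so we claim no robustness in the convection-dominated limit.

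The main idea is simple. The Galerkin projection associated with a nonoverlapping partition reproduces every function that vanishes on the interfaces. If $L$ partitions are staggered, each point is near the interfaces of only a few of them. A function with no coarse component is then nearly reproduced by the average of the $L$ projections, whatever the sign of the form. Staggered covers go back to Ostrand \cite{Os65} and to the shifting strategy of Hochbaum and Maass \cite{HM85}. Averaging of local projections also appears in the proof in \cite{FL13}.

Section \ref{sec-2} recalls the setting and the estimate of \cite{FL13}. Section \ref{sec-3} contains the abstract theory. Section \ref{sec-4} presents the finite element applications and the lower bounds.

\section{Functional setting and statement of problems}\label{sec-2}

\subsection{Discrete problem}
Let $V$ and $W$ be real normed spaces of the same finite dimension. We seek $u\in V$ with $a(u,w)=f(w)$ for all $w\in W$, where the bilinear form $a$ satisfies
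\begin{equation}\label{MA}
\gamma_a\|v\|_V\le \|v\|_a:=\sup_{w\in W}\frac{a(v,w)}{\|w\|_W}\le C_a\|v\|_V\qquad\forall v\in V
\end{equation}
with $\gamma_a>0$. The form identifies $(V,\|\cdot\|_a)$ isometrically with the dual of $W$. Hence the adjoint form $a^*(w,v):=a(v,w)$ has the same inf-sup constant. For a linear operator $\cP$ on $V$, define $\cP^*$ by $a(\cP v,w)=a(v,\cP^*w)$. Then
\begin{equation}\label{dual}
\|\cP\|_a=\|\cP^*\|_W .
\end{equation}
We write $\kappa_a(\cP):=\|\cP\|_a\|\cP^{-1}\|_a$.

\subsection{Space decomposition and local solvers}
For $0\le j\le J$, let $V_j,W_j$ be normed spaces of equal finite dimension, and let $a_j$ be a nondegenerate form on $V_j\times W_j$, with induced norm $\|\cdot\|_{a_j}$ defined as in \eqref{MA}. Let $\cR_j^\dag:V_j\to V$ and $\cS_j^\dag:W_j\to W$ be linear maps. As in \cite{FL13}, their ranges are proper subspaces that span $V$ and $W$, respectively. Define $\ctP_j:V\to V_j$ by
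\[
a_j(\ctP_jv,w_j)=a(v,\cS_j^\dag w_j)\qquad\forall w_j\in W_j,
\]
and set $\cP_j:=\cR_j^\dag\ctP_j$ and $\Pad:=\sum_{j=0}^J\cP_j$.

\subsection{Main objective}
The structure assumptions of \cite[\S4.1]{FL13} are the following.
\begin{itemize}
\item[(SA$_1$)] Every $v$ and $w$ can be written as $v=\sum\cR_j^\dag v_j$ and $w=\sum\cS_j^\dag w_j$ with $\sum\|v_j\|_{a_j}\le C_V\|v\|_a$ and $\sum\|w_j\|_{W_j}\le C_W\|w\|_W$.
\item[(SA$_2$)] $a(\cR_i^\dag v_i,\cS_j^\dag w_j)\le\theta_{ij}\|\cR_i^\dag v_i\|_a\|\cS_j^\dag w_j\|_W$ with $\theta_{ij}\in[0,1]$.
\item[(SA$_3$)] $\|\cR_j^\dag v_j\|_a\le\omega_V\|v_j\|_{a_j}$ and $\|\cS_j^\dag w_j\|_W\le\omega_W\|w_j\|_{W_j}$.
\item[(SA$_4$)] A list of approximability estimates with positive constants, among them $\delta_V$ and $\widehat\delta_V$. They imply $\|\ctP_j(v-\cP_0v)\|_{a_j}\le\delta_V\|v\|_a$ for all $v$ and all $0\le j\le J$.
\end{itemize}
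Let $N(\Theta):=\max_j\#\{i\ge1:\theta_{ij}\ne0\}$. For direct sums, the main theorem in \cite[\S4.2]{FL13} states that (SA$_1$)--(SA$_3$) imply
\begin{equation}\label{FLi}
\kappa_a(\Pad)\le\omega_V\omega_WC_VC_W\bigl[1+\omega_WC_WN(\Theta)\bigr].
\end{equation}
For all other decompositions it requires (SA$_4$) together with
\begin{equation}\label{FLii}
C_W\bigl[(1+N(\Theta))\delta_V+\widehat\delta_V\bigr]<1 .
\end{equation}

\begin{proposition}\label{void}
Assumptions {\rm(SA$_1$)} and {\rm(SA$_4$)} imply $C_W\delta_V\ge1$. Hence \eqref{FLii} never holds.
\end{proposition}

\begin{proof}
Since $\cP_0$ is not onto, there is $v\neq0$ with $\cP_0v=0$. Decomposing $w$ as in (SA$_1$), we get
\[
a(v,w)=\sum_ja_j\bigl(\ctP_j(v-\cP_0v),w_j\bigr)\le\delta_VC_W\|v\|_a\|w\|_W .
\]
Take the supremum over $w$.
\end{proof}

Our objective is to find hypotheses that overlapping decompositions can satisfy.

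\section{An abstract Schwarz convergence theory}\label{sec-3}

\subsection{Structure assumptions}
Fix conjugate exponents $p,q\in[1,\infty]$. Equip $X:=\prod_jV_j$ with the $\ell^p$ norm of the numbers $\|v_j\|_{a_j}$, and $Y:=\prod_jW_j$ with the $\ell^q$ norm of the numbers $\|w_j\|_{W_j}$. For $\bx=(v_j)\in X$ and $\by=(w_j)\in Y$ put
\[
\ba(\bx,\by):=\sum_ja_j(v_j,w_j),\qquad \cR\bx:=\sum_j\cR_j^\dag v_j,\qquad \cS\by:=\sum_j\cS_j^\dag w_j .
\]
The form $\ba$ identifies $X$ isometrically with the dual of $Y$.
\begin{itemize}
\item[(SB$_1$)] {\em Stable decomposition.} Every $v\in V$ and $w\in W$ can be written as $v=\cR\bx$ and $w=\cS\by$ with $\|\bx\|_X\le K_V\|v\|_a$ and $\|\by\|_Y\le K_W\|w\|_W$.
\item[(SB$_2$)] {\em Bounded assembly.} $\|\cR\bx\|_a\le M_V\|\bx\|_X$ and $\|\cS\by\|_W\le M_W\|\by\|_Y$.
\item[(SB$_3$)] {\em Weak coercivity on the overlap.}
\[
\gamma_*:=\inf_{0\ne\bk\in\ker\cR}\ \sup_{0\neq\by\in\ker\cS}\frac{\ba(\bk,\by)}{\|\bk\|_X\|\by\|_Y}>0 .
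\]
\end{itemize}
The two kernels have the same dimension. When they are trivial we set $\gamma_*=\infty$.

\begin{remark}
(a) For $p=2$, (SB$_1$) and (SB$_2$) are the analogues of the usual SPD hypotheses.

(b) For two subspaces with exact solvers, (SB$_3$) says that $a$ is inf-sup stable on $(V_0\cap V_1)\times(W_0\cap W_1)$. This does not follow from the other assumptions. For example, let $V=W=\mathbb R^3$, $a(e_i,e_j)=1-\delta_{ij}$, $V_0=W_0=\operatorname{span}(e_1,e_3)$ and $V_1=W_1=\operatorname{span}(e_2,e_3)$. The global and local problems are nonsingular, but $a(e_3,e_3)=0$ gives $\gamma_*=0$.

(c) The preconditioner is the Schur complement of a generalized saddle point system built from $\ba$, $\cR$ and $\cS$. Condition (SB$_3$) is the kernel condition of \cite{Ni82,BCM88} for that system, and the next subsection adapts their argument.
\end{remark}

\subsection{Condition number estimate for general decompositions}
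Define $\cG:V\to X$ by $\cG v:=(\ctP_jv)_j$. Then $\Pad=\cR\cG$ and
\begin{equation}\label{G}
\ba(\cG v,\by)=a(v,\cS\by)\qquad\forall v\in V,\ \by\in Y.
\end{equation}

\begin{lemma}\label{lemG}
Under {\rm(SB$_1$)} and {\rm(SB$_2$)} we have $K_W^{-1}\|v\|_a\le\|\cG v\|_X\le M_W\|v\|_a$. The range of $\cG$ is the annihilator of $\ker\cS$ with respect to $\ba$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{G} by taking the supremum over $\by$. The lower bound follows by taking for $\by$ a stable decomposition of $w$. By \eqref{G}, the range lies in the annihilator, and both have dimension $\dim V$.
\end{proof}

\begin{theorem}\label{thm1}
Assume {\rm(SB$_1$)} and {\rm(SB$_2$)}. Then $\Pad$ is invertible if and only if {\rm(SB$_3$)} holds. In that case
\begin{gather}
\frac{\gamma_*^{-1}-1}{M_VM_W}\le\|\Pad^{-1}\|_a\le K_VK_W(1+\gamma_*^{-1}),\label{two}\\
\kappa_a(\Pad)\le M_VM_WK_VK_W(1+\gamma_*^{-1}).\label{kap1}
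\end{gather}
\end{theorem}

\begin{proof}
Lemma \ref{lemG} gives $\|\Pad\|_a\le M_VM_W$. Suppose that $\gamma_*>0$. Given $v$, let $\bx$ be a stable decomposition of $\Pad v$. Then $\bk:=\cG v-\bx$ lies in $\ker\cR$, and $\ba(\bk,\by)=-\ba(\bx,\by)$ for $\by\in\ker\cS$. Thus $\|\bk\|_X\le\gamma_*^{-1}\|\bx\|_X$, and
\[
\|v\|_a\le K_W\|\cG v\|_X\le K_W(1+\gamma_*^{-1})K_V\|\Pad v\|_a .
\]
This proves invertibility, the upper bound in \eqref{two}, and \eqref{kap1}.

Conversely, let $\Pad$ be invertible and let $\bk\in\ker\cR$. Denote by $m$ the norm of $\ba(\bk,\cdot)$ on $\ker\cS$. By the Hahn--Banach theorem there is $\bx\in X$ with $\|\bx\|_X=m$ such that $\bk-\bx$ annihilates $\ker\cS$. By Lemma \ref{lemG}, $\bk-\bx=\cG v$ for some $v$, and then $\Pad v=-\cR\bx$. Hence
\[
\|\bk\|_X\le m+M_W\|v\|_a\le m\bigl(1+M_VM_W\|\Pad^{-1}\|_a\bigr).
\]
This gives $\gamma_*>0$ and the lower bound in \eqref{two}.
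\end{proof}

\begin{remark}
Theorem \ref{thm1} contains \eqref{FLi}. Assume (SA$_1$)--(SA$_3$) and take $p=\infty$. We may choose $K_V=C_V$, $K_W=C_W$ and $M_W=\omega_W$. Decomposing $w$ as in (SA$_1$) gives
\[
a(\cR\bx,w)\le\omega_V\|\bx\|_X\Bigl(\|w\|_W+N(\Theta)\sum_j\|\cS_j^\dag w_j\|_W\Bigr),
\]
so we may choose $M_V=\omega_V[1+\omega_WC_WN(\Theta)]$. For a direct sum $\gamma_*=\infty$, and \eqref{kap1} becomes \eqref{FLi}.
\end{remark}

\subsection{Condition number estimates under averaged approximability}\label{sec-3.3}
From now on $1<p<\infty$. We let $V_j\subset V$ and $W_j\subset W$, take the inclusions as prolongations, and assume that $a$ is nondegenerate on each $V_j\times W_j$. The Galerkin projection $\Pi_j:V\to V_j$ is defined by $a(v-\Pi_jv,w_j)=0$ for all $w_j\in W_j$.

Split $\{1,\dots,J\}$ into classes $I_1,\dots,I_L$ such that $a(V_i,W_j)=0$ for distinct $i,j$ in the same class. Put
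\[
V^s:=\sum_{j\in I_s}V_j,\qquad W^s:=\sum_{j\in I_s}W_j,\qquad \Pi^s:=\sum_{j\in I_s}\Pi_j,\qquad \cT:=\frac1L\sum_{s=1}^L\Pi^s .
\]
Then $\Pi^s$ is the Galerkin projection for the pair $(V^s,W^s)$. We also write $\Pi^0:=\Pi_0$ and $\Pi_\perp:=\cI-\Pi_0$.

Given a coarse weight $\sigma>0$, choose the local forms $a_0:=a/\sigma$ and $a_j:=La$ for $j\ge1$. The additive and hybrid operators are
\[
\Pad=\sigma\Pi_0+\cT,\qquad \Ehy:=\Pi_\perp(\cI-\cT),\qquad\Phy:=\cI-\Ehy .
\]
For $\sigma=1/L$, $\Pad$ is a multiple of the textbook operator $\sum_{j=0}^J\Pi_j$. Finally, let
\[
Z_V:=\{v:a(v,W_0)=0\},\qquad Z_W:=\{w:a(V_0,w)=0\}.
\]
These are the ranges of $\Pi_\perp$ and $\Pi_\perp^*$. We make two assumptions.
\begin{itemize}
\item[(SB$_4$)] {\em Bounded projections.} There is $\Lambda\ge1$ with $\|\Pi^s\|_a\le\Lambda$ and $\|\cI-\Pi^s\|_a\le\Lambda$ for $0\le s\le L$.
\item[(SB$_5$)] {\em Averaged approximability.} For all $v\in Z_V$ and $w\in Z_W$,
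\[
\frac1L\sum_{s=1}^L\dist_a(v,V^s)^p\le\eps_V^p\|v\|_a^p,\qquad
\frac1L\sum_{s=1}^L\dist_W(w,W^s)^q\le\eps_W^q\|w\|_W^q .
\]
\end{itemize}
Unlike (SA$_4$), assumption (SB$_5$) concerns only functions with no coarse component, and it allows some classes to approximate them badly. Below, $\rho$ is any number with $\rho\ge\Lambda^2\eps_V\eps_W$.

\begin{lemma}\label{key}
Under {\rm(SB$_4$)} and {\rm(SB$_5$)} we have $\|\Ehy\|_a\le\Lambda^2\eps_W$, and $\|\Ehy z\|_a\le\rho\|z\|_a$ for all $z\in Z_V$.
\end{lemma}

\begin{proof}
Let $v\in V$, $w\in W$ and $w^\perp:=\Pi_\perp^*w\in Z_W$. By \eqref{dual}, $\|w^\perp\|_W\le\Lambda\|w\|_W$. For any $v^s\in V^s$ and $w^s\in W^s$, Galerkin orthogonality gives
\[
a(\Ehy v,w)=\frac1L\sum_{s=1}^La\bigl((\cI-\Pi^s)(v-v^s),\,w^\perp-w^s\bigr).
\]
Choosing best approximations and using H\"older's inequality, we obtain
\[
a(\Ehy v,w)\le\Lambda\Bigl(\frac1L\sum_{s=1}^L\dist_a(v,V^s)^p\Bigr)^{1/p}\eps_W\Lambda\|w\|_W .
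\]
The middle factor is at most $\|v\|_a$, and at most $\eps_V\|v\|_a$ if $v\in Z_V$.
\end{proof}

The next estimate reduces the lower bound for $\Pad$ to a bound for the coarse component.

\begin{proposition}\label{low}
Assume {\rm(SB$_4$)}, {\rm(SB$_5$)} and $\rho<1$. Then, for every $\sigma>0$, we have $\|\Pad\|_a\le(1+\sigma)\Lambda$ and
\begin{equation}\label{red}
(1-\rho)\|v\|_a\le\Lambda\|\Pad v\|_a+2\Lambda^2\|\Pi_0v\|_a\qquad\forall v\in V .
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from $\|\cT\|_a\le\Lambda$. Write $v=v_0+z$ with $v_0=\Pi_0v$ and $z=\Pi_\perp v$. Then
\begin{equation}\label{blocks}
\Pi_\perp\Pad v=z-\Ehy z+\Pi_\perp\cT v_0,\qquad \Pi_0\Pad v=\sigma v_0+\Pi_0\cT v .
\end{equation}
The first identity and Lemma \ref{key} give $(1-\rho)\|z\|_a\le\Lambda\|\Pad v\|_a+\Lambda^2\|v_0\|_a$. Adding $(1-\rho)\|v_0\|_a$ proves \eqref{red}.
\end{proof}

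Combining these estimates, we obtain our second main theorem.

\begin{theorem}\label{thm2}
Assume {\rm(SB$_4$)}, {\rm(SB$_5$)} and $\rho<1$.

{\rm(i)} If $\sigma\ge4\Lambda^4/(1-\rho)$, then for all $k\ge0$
\[
\kappa_a(\Pad)\le\frac{3\Lambda^2(1+\sigma)}{1-\rho},\qquad
\bigl\|(\cI-\sigma^{-1}\Pad)^k\bigr\|_a\le\frac{3\Lambda^3}{1-\rho}\Bigl(1-\frac{1-\rho}{2\sigma}\Bigr)^k .
\]

{\rm(ii)} For all $k\ge1$,
\[
\|\Ehy^k\|_a\le\Lambda^2\eps_W\rho^{k-1},\qquad
\kappa_a(\Phy)\le(1+\Lambda^2\eps_W)\Bigl(1+\frac{\Lambda^2\eps_W}{1-\rho}\Bigr).
\]
\end{theorem}

\begin{proof}
(i) The second identity in \eqref{blocks} gives $\sigma\|v_0\|_a\le\Lambda\|\Pad v\|_a+\Lambda^2\|v\|_a$. Inserting this in \eqref{red}, we find
\[
\|v\|_a\le\Bigl(\frac{\Lambda}{1-\rho}+\frac1{2\Lambda}\Bigr)\|\Pad v\|_a+\frac12\|v\|_a .
\]
Hence $\|\Pad^{-1}\|_a\le3\Lambda/(1-\rho)$, which proves the first bound.

Next let $v':=v-\sigma^{-1}\Pad v$, with components $v_0'$ and $z'$. By \eqref{blocks},
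\[
\|z'\|_a\le\Bigl(1-\frac{1-\rho}\sigma\Bigr)\|z\|_a+\frac{\Lambda^2}\sigma\|v_0\|_a,\qquad
\|v_0'\|_a\le\frac{\Lambda^2}\sigma\bigl(\|z\|_a+\|v_0\|_a\bigr).
\]
Put $t:=(1-\rho)/(2\Lambda^2)\le\frac12$ and $\|v\|_t:=\|z\|_a+t\|v_0\|_a$. Since $(1+t)\Lambda^2/\sigma\le\frac34t$ and $\sigma\ge4$,
\[
\|v'\|_t\le\Bigl(1-\frac{1-\rho}{2\sigma}\Bigr)\|z\|_a+\frac34t\|v_0\|_a\le\Bigl(1-\frac{1-\rho}{2\sigma}\Bigr)\|v\|_t .
\]
The second bound now follows from $t\|v\|_a\le\|v\|_t\le\frac32\Lambda\|v\|_a$.

(ii) Apply Lemma \ref{key}, noting that $\Ehy$ maps into $Z_V$, and sum the series $\Phy^{-1}=\sum_{k\ge0}\Ehy^k$.
\end{proof}

\begin{remark}
One class per step can suffice. For $z\in Z_V$ we have $\|\Pi_\perp(\cI-\Pi^s)z\|_a\le\Lambda^2\dist_a(z,V^s)$. If $s$ is drawn uniformly and independently at each step, the iteration $z\mapsto\Pi_\perp(\cI-\Pi^s)z$ therefore multiplies the expectation of $\|z\|_a^p$ by at most $(\Lambda^2\eps_V)^p$. Randomized Schwarz methods for SPD problems are studied in \cite{GO12}.
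\end{remark}

\section{Application to finite element discretizations}\label{sec-4}

\subsection{General second order problems}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron with a conforming shape-regular simplicial mesh of size $h$. Let $V=W$ be the continuous Lagrange space of a fixed degree with zero boundary values, and let $I_h$ denote nodal interpolation. We write $\|\cdot\|_r$ for the $L^r$ norm and set $\|v\|_V:=\|\nabla v\|_p$ and $\|w\|_W:=\|\nabla w\|_q$. Consider
\begin{equation}\label{form}
a(v,w):=\int_\Omega\bigl(D\nabla v\cdot\nabla w+(\bb\cdot\nabla v+cv)w\bigr)\,dx
\end{equation}
with bounded measurable coefficients. No symmetry or sign condition is imposed.

Each subdomain $\Omega_j$ is the interior of a union of elements, and $V_j=W_j$ consists of the functions in $V$ that vanish outside $\Omega_j$. Subdomains in the same class are disjoint. Let $F_s$ be the closure of $\Omega\setminus\bigcup_{j\in I_s}\Omega_j$. It is a union of closed subsimplices, and $V^s$ consists of the functions in $V$ that vanish at the nodes in $F_s$. The coarse spaces $V_0,W_0\subset V$ are arbitrary subspaces of equal dimension. We assume the following.
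\begin{itemize}
\item[(FA$_1$)] The inf-sup constant of $a$ is at least $\gamma>0$ on $V\times W$ and on each $V_j\times W_j$, $0\le j\le J$.
\item[(FA$_2$)] $\|v\|_p\le\eta\|\nabla v\|_p$ for $v\in Z_V$, and $\|w\|_q\le\eta\|\nabla w\|_q$ for $w\in Z_W$.
\item[(FA$_3$)] Each element is at distance less than $\ell$ from at most $\nu$ of the sets $F_1,\dots,F_L$.
\end{itemize}

\begin{remark}
(a) (FA$_1$) is a uniform version of the standing assumption of \cite{FL13}. (FA$_2$) is the Aubin--Nitsche estimate for the coarse space; its $L^2$ version is used in \cite{CW92,GS25}.

(b) If $h\le\ell$, then (FA$_3$) can be met with $\nu=d$ for every $L$. For class $s$, cut $\mathbb R^d$ by the planes $x_i\in6\ell(s+L\mathbb Z)$ into half-open cubes, and group the elements according to the cube that contains their barycenter. If an element is at distance less than $\ell$ from $F_s$, then its barycenter is at distance less than $3\ell$ from one of these planes. For each $i$ this happens for at most one $s$.
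\end{remark}

For an element $K$, a Lipschitz function $\zeta$ and $v\in V$, we shall use the standard bounds
\begin{equation}\label{cut}
\begin{aligned}
\|I_h(\zeta v)\|_{r,K}&\le C\|\zeta\|_{\infty,K}\|v\|_{r,K},\\
\|\nabla I_h(\zeta v)\|_{r,K}&\le C\bigl(\|\zeta\|_{\infty,K}\|\nabla v\|_{r,K}+\|\nabla\zeta\|_{\infty,K}\|v\|_{r,K}\bigr).
\end{aligned}
\end{equation}
The first is equivalence of norms on polynomials. The second follows by subtracting a value of $\zeta$ and applying an inverse estimate.

\begin{theorem}\label{thm3}
Assume {\rm(FA$_1$)--(FA$_3$)}. There is $C_*$, depending only on $d$, $p$, the degree and the shape regularity, such that {\rm(SB$_4$)} and {\rm(SB$_5$)} hold with
\[
\Lambda=1+\frac{C_a}\gamma,\qquad
\eps_V=C_*\Lambda\Bigl(1+\frac\eta\ell\Bigr)\Bigl(\frac\nu L\Bigr)^{1/p},\qquad
\eps_W=C_*\Bigl(1+\frac\eta\ell\Bigr)\Bigl(\frac\nu L\Bigr)^{1/q}.
\]
In particular, let $\rho:=C_*^2\Lambda^3(1+\eta/\ell)^2\nu/L$. If $\rho\le\frac12$ and $\sigma\ge8\Lambda^4$, then
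\[
\kappa_a(\Pad)\le6\Lambda^2(1+\sigma),
\]
and all conclusions of Theorem \ref{thm2} hold, whatever $h$ and $J$ are.
\end{theorem}

\begin{proof}
Let $v=\sum_{j\in I_s}v_j\in V^s$. Choose $w_j\in W_j$ with $\|\nabla w_j\|_q^q=\|\nabla v_j\|_p^p$ and $a(v_j,w_j)\ge\gamma\|\nabla v_j\|_p^p$. The subdomains are disjoint, so $w=\sum w_j$ satisfies $a(v,w)\ge\gamma\|\nabla v\|_p\|\nabla w\|_q$. Thus $a$ and $a^*$ have inf-sup constant at least $\gamma$ on $V^s\times W^s$. For $0\le s\le L$, the operator $(\Pi^s)^*$ is the Galerkin projection for $a^*$, so $\|(\Pi^s)^*\|_W\le C_a/\gamma$. Now \eqref{dual} gives (SB$_4$).

Let $\zeta_s:=\max\{0,1-\dist(\cdot,F_s)/\ell\}$. Since $\zeta_s=1$ on $F_s$, we have $v-I_h(\zeta_sv)\in V^s$ for every $v\in V$. By (FA$_3$), at most $\nu$ of the functions $\zeta_s$ are not identically zero on a given element. Summing \eqref{cut} over the elements and using (FA$_2$), we get for $v\in Z_V$
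\[
\Bigl(\sum_{s=1}^L\|\nabla I_h(\zeta_sv)\|_p^p\Bigr)^{1/p}\le C\nu^{1/p}\bigl(\|\nabla v\|_p+\ell^{-1}\|v\|_p\bigr)\le C\nu^{1/p}\Bigl(1+\frac\eta\ell\Bigr)\|\nabla v\|_p .
\]
Passing to the norm $\|\cdot\|_a$ costs a factor $C_a/\gamma\le\Lambda$ and gives $\eps_V$. The same argument with $q$ in place of $p$ gives $\eps_W$.
\end{proof}

\subsection{A model problem}\label{sec-4.2}
We now verify every hypothesis for a concrete class of problems. Let $d\in\{2,3\}$, $\Omega=(-1,1)\times(0,1)^{d-1}$ and $\Omega_\pm=\Omega\cap\{\pm x_1>0\}$. In \eqref{form} let $D$ equal a constant $D_\pm$ on $\Omega_\pm$, where
\[
D_+D_-\neq0,\qquad D_++D_-\ne0,\qquad\bb\in W^{1,\infty}(\Omega)^d,\qquad c\in L^\infty(\Omega).
\]
Assume that the homogeneous problem has only the zero solution in $H^1_0(\Omega)$. When $D_+D_-<0$, the form satisfies no G{\aa}rding inequality.

Let $1/H$ be an integer. The coarse mesh is a quasi-uniform triangulation of size comparable to $H$ that resolves the grid of cubes of side $H$. The fine mesh is any quasi-uniform refinement. Both meshes are symmetric under $x\mapsto\check x:=(-x_1,x_2,\dots,x_d)$, and we write $\check v(x):=v(\check x)$. We use linear elements on both, and $V_0=W_0$ is the coarse finite element space.

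The subdomains of class $s$, $1\le s\le L$, are the boxes into which $\Omega$ is cut by the planes
\begin{equation}\label{cover}
|x_1|\in2H(s+L\mathbb N_0),\qquad x_i\in2H(s+L\mathbb Z)\quad(2\le i\le d).
\end{equation}
Call a union of grid cubes {\em admissible} if it is a box that either is symmetric or lies on one side of $x_1=0$. All subdomains are admissible, and their sides are at most $4LH$. For fixed $L$, the coarse dimension is $O(J)$.

We rely on two known facts, valid for $1<r<\infty$.
\begin{itemize}
\item[(K$_1$)] On a box, $-\Delta$ is an isomorphism from $W_0^{1,r}$ to $W^{-1,r}$ and from $W^{2,r}\cap W_0^{1,r}$ to $L^r$. This is the Calder\'on--Zygmund theorem after odd periodic extension.
\item[(K$_2$)] On the unit square or cube, the Ritz projection for a quasi-uniform mesh is bounded in $W_0^{1,r}$, by a constant depending only on $r$ and the mesh regularity constants; see \cite{RS82,GLRS09} and \cite[Corollary 3.2]{DRS23}.
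\end{itemize}

\begin{lemma}\label{princ}
Let $B$ be admissible, and let $S(B)$ be the fine or the coarse finite element space on $B$ with zero boundary values. There is $\gamma_1>0$, independent of $B$, $h$ and $H$, such that
\[
\sup_{w\in S(B)}\frac{(D\nabla v,\nabla w)}{\|\nabla w\|_q}\ge\gamma_1\|\nabla v\|_p\qquad\forall v\in S(B).
\]
\end{lemma}

\begin{proof}
First let $D=1$. On a cube the claim follows from (K$_1$), (K$_2$) and scaling. Any box $B$ made of grid cubes has commensurable sides, so some number $m$ of its mirror images tile a cube. Extend the mesh by reflection, and extend $v$ by odd reflection to $\tilde v$. For a test function $w$ on the cube, let $\bar w$ be the signed sum of its $m$ pieces folded back onto $B$. On each face of $B$ the pieces vanish or cancel in pairs, so $\bar w\in S(B)$. Moreover,
\[
(\nabla\tilde v,\nabla w)=(\nabla v,\nabla\bar w),\qquad\|\nabla\tilde v\|_p=m^{1/p}\|\nabla v\|_p,\qquad\|\nabla\bar w\|_q\le m^{1/p}\|\nabla w\|_q .
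\]
Hence $B$ inherits the constant of the cube. This also settles the case where $B$ lies on one side of $x_1=0$.

Now let $B$ be symmetric, $B_+:=B\cap\Omega_+$ and $f(w):=(D\nabla v,\nabla w)$. Let $U\in S(B)$ be the even function equal to $D_+v+D_-\check v$ on $B_+$, and let $Z:=(v-\check v)|_{B_+}\in S(B_+)$. A change of variables gives
\begin{equation}\label{UZ}
\begin{aligned}
(\nabla U,\nabla w)&=f(w+\check w)&&\forall w\in S(B),\\
(\nabla Z,\nabla w)&=f(w/D_+-\check w/D_-)&&\forall w\in S(B_+).
\end{aligned}
\end{equation}
By the case $D=1$, both $\|\nabla U\|_p$ and $\|\nabla Z\|_p$ are bounded by a multiple of the norm of $f$. So is $\|\nabla v\|_p$, because
\begin{equation}\label{back}
(D_++D_-)v=U+D_-Z,\qquad(D_++D_-)\check v=U-D_+Z\qquad\text{on }B_+ .
\end{equation}
This completes the proof.
\end{proof}

\begin{lemma}\label{verify}
There are positive constants $c_0,\gamma,C$, independent of $h$, $H$ and $L$, such that {\rm(FA$_1$)--(FA$_3$)} hold with $\eta=CH$, $\ell=H$ and $\nu=d$ whenever $LH\le c_0$.
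\end{lemma}

\begin{proof}
An element lies in a slab $nH\le|x_i|\le(n+1)H$. It can be at distance less than $H$ from the set $|x_i|=mH$ only if $m\in\{n,n+1\}$, and only one of these is even. This proves (FA$_3$).

Next we study the continuous problem in $W_0^{1,r}(\Omega)$. Identities \eqref{UZ} and \eqref{back} hold there as well. By (K$_1$), the principal part is bounded below for every $r$. Being symmetric, it is an isomorphism onto $W^{-1,r}$. If its right-hand side $f$ lies in $L^r$, then $U\in W^{2,r}(\Omega)$ and $Z\in W^{2,r}(\Omega_+)$. Approximate $U$ by the even part of its coarse Scott--Zhang interpolant \cite{SZ90}, approximate $Z$ by its interpolant on $\Omega_+$, and recombine them by \eqref{back}. This shows that the solution is within $CH\|f\|_r$ of $V_0$ in $W^{1,r}$.

The lower order terms map $W_0^{1,r}$ into $L^r$ and are therefore compact. A solution of the homogeneous problem lies in $W^{2,r}(\Omega_\pm)$. By repeated Sobolev embedding it lies in $H^1_0(\Omega)$, and so it vanishes. By the Fredholm alternative, $a$ defines an isomorphism for every $r$, and so does $a^*$. Note that $a^*$ has the form \eqref{form} with $(\bb,c)$ replaced by $(-\bb,c-\operatorname{div}\bb)$, so it satisfies the same hypotheses as $a$.

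Thus, for $g\in L^q$, the solution $z$ of $a(\cdot,z)=(g,\cdot)$ has an approximation $z_0\in V_0$ with
\[
\|\nabla z_0\|_q+H^{-1}\|\nabla(z-z_0)\|_q\le C\|g\|_q .
\]
From $(g,v)=a(v,z-z_0)+a(v,z_0)$ we conclude that
\begin{equation}\label{AN}
\|v\|_p\le CH\|\nabla v\|_p+C\sup_{w\in V_0}\frac{a(v,w)}{\|\nabla w\|_q}\qquad\forall v\in V.
\end{equation}
This estimate and its counterpart for $a^*$ give (FA$_2$).

For (FA$_1$) we use the argument of Schatz \cite{Sc74}. After integration by parts, the lower order terms are bounded by $C\|v\|_p\|\nabla w\|_q$. Lemma \ref{princ} with $B=\Omega$ and \eqref{AN} then give the inf-sup condition on $V$ and on $V_0$ for small $H$. On a subdomain, Friedrichs' inequality bounds the lower order terms by $CLH\|\nabla v\|_p\|\nabla w\|_q$, and Lemma \ref{princ} applies again.
\end{proof}

To allow every coarse weight, we bound the coarse component in \eqref{red} directly. We use the equation on decompositions of zero from the proof of Theorem \ref{thm1}. The test functions combine exponential weights, in the manner of \cite{CT73}, with the reflection operator of T-coercivity theory \cite{BCC12}.

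\begin{proposition}\label{coarse}
Let $2\le p<\infty$, $L\ge d+1$ and $\sigma>0$. There are $H_0>0$ and $C$, which may depend on $L$ and $\sigma$ but not on $h$ or $H$, such that for $H\le H_0$
\[
\|\nabla\Pi_0v\|_p\le C\|\nabla\Pad v\|_p\qquad\forall v\in V.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $L$ and $\sigma$. We take $H$ small enough for Lemma \ref{verify} to apply.

{\em Step 1: a decomposition of zero.} With $\zeta_s$ as in the proof of Theorem \ref{thm3} and $\ell=H$, put $\psi_s:=(1-\zeta_s)/\sum_{t=1}^L(1-\zeta_t)$. The denominator is at least $L-d\ge1$. Hence $\sum\psi_s=1$, $\psi_s=0$ on $F_s$, and $|\nabla\psi_s|\le C/H$.

Let $g:=\Pad v$, let $g_0\in V_0$ be its Scott--Zhang interpolant, and put $g_s:=I_h(\psi_s(g-g_0))\in V^s$. By \eqref{cut},
\begin{equation}\label{gs}
\sum_{s=0}^Lg_s=g,\qquad\sum_{s=0}^L\|\nabla g_s\|_p\le C\|\nabla g\|_p .
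\end{equation}
Put $\lambda_0:=1/\sigma$, $\lambda_s:=L$ for $s\ge1$, $V^0:=V_0$, and $k_s:=\lambda_s^{-1}\Pi^sv-g_s\in V^s$. Then $\sum_{s=0}^Lk_s=0$. Whenever $y_s\in V^s$ and $\sum_{s=0}^Ly_s=0$, we have $\sum_sa(\Pi^sv,y_s)=0$, and therefore
\begin{equation}\label{ker}
\sum_{s=0}^L\lambda_sa(k_s,y_s)=-\sum_{s=0}^L\lambda_sa(g_s,y_s).
\end{equation}

{\em Step 2: weighted coercivity.} Fix $x^0\in\Omega$ and $R\ge LH$, and let
\[
\phi(x):=e^{-|x-x^0|/R}+e^{-|x-\check x^0|/R},\qquad N^2:=\sum_{s=0}^L\int_\Omega\phi|\nabla k_s|^2 .
\]
The weight is even, satisfies $|\nabla\phi|\le\phi/R$, and varies by a bounded factor on each subdomain and each coarse element. Until $R$ is chosen below, all constants are independent of $R$ and $x^0$.

Changing the signs of $a$ and $x_1$ if necessary, assume $D_+\ge|D_-|$. If $D_->0$, let $\cM:=\cI$. Otherwise $D_+>|D_-|$, and we let $\cM u:=u$ on $\Omega_+$ and $\cM u:=2\check u-u$ on $\Omega_-$. By symmetry of the meshes and of the sets $F_s$, the map $\cM$ preserves every $V^s$. In the second case, with $X_\pm^2:=\int_{\Omega_\pm}\phi|\nabla u|^2$,
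\[
\int_\Omega\phi D\nabla u\cdot\nabla\cM u\ge D_+X_+^2+|D_-|X_-^2-2|D_-|X_+X_- ,
\]
and the right side is positive definite. In both cases $m_s:=\cM k_s$ therefore satisfies
\begin{equation}\label{coer}
\sum_{s=0}^L\lambda_s\int_\Omega\phi D\nabla k_s\cdot\nabla m_s\ge c_1N^2,\qquad\int_\Omega\phi|\nabla m_s|^2\le CN^2
\end{equation}
with $c_1>0$. We also have
\begin{equation}\label{fried}
\int_\Omega\phi(k_s^2+m_s^2)\le CH^2N^2\qquad(0\le s\le L).
\end{equation}
For $s\ge1$ this is Friedrichs' inequality on the subdomains. For $s=0$ it follows from $\sum k_s=\sum m_s=0$.

{\em Step 3: the test functions.} Let $I_H$ be coarse nodal interpolation, and define
\[
y_0:=I_H(\phi m_0),\qquad e:=I_h(\phi m_0)-y_0,\qquad y_s:=I_h(\phi m_s)+I_h(\psi_se)\quad(s\ge1).
\]
Then $y_s\in V^s$ and $\sum_{s=0}^Ly_s=0$. On a coarse element $K$, let $\phi_K$ be a value of $\phi$. Write $I(\phi m_s)=\phi_Km_s+\varrho$, where $I=I_h$, or $I=I_H$ and $s=0$. Applying \eqref{cut} with $\zeta=\phi-\phi_K$ gives
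\[
\|\nabla\varrho\|_{2,K}+H^{-1}\|\varrho\|_{2,K}\le C\phi_K\frac HR\bigl(\|\nabla m_s\|_{2,K}+H^{-1}\|m_s\|_{2,K}\bigr).
\]
On $K$, the function $e$ is a difference of two such remainders with $s=0$. By \eqref{cut}, each $I_h(\psi_se)$ obeys the same bound as $e$. Summing over $K$ and using \eqref{coer} and \eqref{fried}, we get
\[
\int_\Omega\phi^{-1}|\nabla y_s-\phi\nabla m_s|^2\le C\frac{H^2}{R^2}N^2,\qquad\int_\Omega\phi^{-1}y_s^2\le CH^2N^2 .
\]
Inserting these functions in \eqref{ker} yields
\[
\Bigl(c_1-C\frac HR-CH\Bigr)N^2\le CN\Bigl(\int_\Omega\phi G\Bigr)^{1/2},\qquad G:=\sum_{s=0}^L\bigl(|\nabla g_s|^2+g_s^2\bigr).
\]
Choose $R$ to be a large fixed multiple of $H$, and then take $H$ small. We obtain $N^2\le C\int_\Omega\phi G$.

{\em Step 4: conclusion.} On the coarse element containing $x^0$, the gradient of $k_0$ is constant and $\phi$ is bounded below. Hence, for almost every $x^0$,
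\[
|\nabla k_0(x^0)|^2\le CH^{-d}\int_\Omega\bigl(e^{-|x-x^0|/R}+e^{-|x-\check x^0|/R}\bigr)G(x)\,dx .
\]
Young's convolution inequality in $L^{p/2}$ and \eqref{gs} give
\[
\|\nabla k_0\|_p^2\le C(R/H)^d\|G\|_{p/2}\le C\|\nabla g\|_p^2 .
\]
Since $\sigma\Pi_0v=k_0+g_0$, the claim follows.
\end{proof}

Combining the preceding results gives the main theorem for the model problem.

\begin{theorem}\label{thm4}
Consider the problem, meshes and cover of this subsection, and let $1<p<\infty$. There are $L_0$ and $C_1$, depending only on $p$, the coefficients and the mesh regularity constants, with the following property. For every $L\ge L_0$ and $\sigma>0$ there are $H_0>0$ and $C_2$, depending also on $L$ and $\sigma$, such that for all $H\le H_0$, all $h$ and all $k\ge1$,
\[
\kappa_a(\Pad)\le C_2,\qquad\|\Ehy^k\|_a\le\frac{C_1}{L^{1/q}}\Bigl(\frac{C_1}L\Bigr)^{k-1}.
\]
The norm $\|\cdot\|_a$ is uniformly equivalent to the $W_0^{1,p}$ norm. In particular, $\sum_{j=0}^J\Pi_j$ has a condition number in $W_0^{1,p}$ that is bounded independently of $h$, $H$ and $J$.
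\end{theorem}

\begin{proof}
By Lemma \ref{verify} and Theorem \ref{thm3}, (SB$_4$) and (SB$_5$) hold with $\Lambda\le C$, $\eps_W\le CL^{-1/q}$ and $\rho=C/L$, where $C$ does not depend on $L$. Choose $L_0\ge d+1$ so that $\rho\le\frac12$. The bound for $\Ehy$ is Theorem \ref{thm2}(ii).

For $p\ge2$, the bound for $\kappa_a(\Pad)$ follows from Propositions \ref{low} and \ref{coarse}. For $p<2$, observe that $\Pad^*$ is the additive operator for $a^*$, which satisfies the same hypotheses. Apply the previous case to $a^*$ with exponent $q>2$, enlarging $L_0$ if necessary, and use \eqref{dual}.
\end{proof}

\subsection{Sharpness of the estimates}
In the SPD theory, the cover \eqref{cover} with $L\ge d+1$ already gives a uniform bound in the energy norm. This is false in $W^{1,p}$, even for the Laplacian. The obstruction is a corner singularity at a point where two interfaces cross.

\begin{theorem}\label{thm5}
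In the setting of Section \ref{sec-4.2}, let $d=2$, $D=1$, $\bb=0$, $c=0$, $2<p<\infty$ and $L\ge3$. Fix $H$ with $2LH<1$, and put
\[
\tau:=\frac1L\Bigl(1+\frac1{\sin(\pi/p)}\Bigr).
\]

{\rm(i)} For every $k\ge1$, $\liminf_{h\to0}\|\Ehy^k\|_a\ge\tau^k$.

{\rm(ii)} If $\tau=1$, then $\kappa_a(\Pad)\to\infty$ as $h\to0$, for every $\sigma>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{princ}, (FA$_1$) and hence (SB$_4$) hold uniformly in $h$. The interface $x_1=2H$ of class 1 meets the interface $x_2=4H$ of class 2 at a point $x^*$. The disk of radius $H$ about $x^*$ lies in $\Omega$ and meets no other interface. Let $\chi$ be a smooth cutoff function supported in this disk and equal to $1$ near $x^*$. Put $\xi:=x-x^*$ and $\mu_0:=1-2/p$. For $\mu_0<\mu<(1+\mu_0)/2$ define
\[
f_1:=\chi\operatorname{Re}(|\xi_1|+i\xi_2)^\mu,\quad f_2:=\chi\operatorname{Re}(|\xi_2|+i\xi_1)^\mu,\quad f:=f_1+f_2,\quad\beta:=1+\frac1{\cos(\mu\pi/2)} .
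\]
These functions lie in $W_0^{1,p}(\Omega)$. For $s=1,2$, we have $f=\beta f_s$ on the line $\xi_s=0$, and away from that line $\Delta f_s$ is bounded uniformly in $\mu$.

Near $x^*$, the radial derivative of $f$ is at least $2\mu\cos(\mu\pi/2)|\xi|^{\mu-1}$. Thus, as $\mu\downarrow\mu_0$, we have $\|\nabla f\|_p\to\infty$, while $\|\nabla f\|_2$ stays bounded and $\beta/L\to\tau$.

Let $v:=I_hf$. Since $p>2$, the interpolants of $f_1$ and $f_2$ converge in $W^{1,p}$ as $h\to0$. For $s\ge3$ we have $v\in V^s$. For $s=1,2$ we have $v-\beta I_hf_s\in V^s$. Therefore
\[
(\cI-\cT)v=\frac\beta Lv-\frac\beta L\bigl(\Pi^1I_hf_1+\Pi^2I_hf_2\bigr).
\]
A function $w\in V^s$ vanishes on the line $\xi_s=0$, so integration by parts gives $|(\nabla f_s,\nabla w)|\le C\|\nabla w\|_q$. By the inf-sup condition on $V^s$,
\[
\|\nabla\Pi^sI_hf_s\|_p\le C\bigl(1+\|\nabla(I_hf_s-f_s)\|_p\bigr)\qquad(s=1,2).
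\]
Since $V_0$ is a fixed finite dimensional space, we also have $\|\nabla\Pi_0v\|_p\le C\|\nabla v\|_2$. The constants are independent of $\mu$ and $h$.

Given $\eps>0$, we can thus choose $\mu$ close to $\mu_0$ so that, for all small $h$,
\[
\|(\cI-\cT)v-\tau v\|_a+\|\Pi_0v\|_a\le\eps\|v\|_a .
\]
It follows that $\|\Ehy v-\tau v\|_a\le C\eps\|v\|_a$. Since $\|\Ehy\|_a\le\Lambda^2$, this gives $\|\Ehy^kv-\tau^kv\|_a\le C_k\eps\|v\|_a$, which proves (i).

If $\tau=1$, then $\|\Pad v\|_a\le(1+\sigma)\eps\|v\|_a$, so $\|\Pad^{-1}\|_a\to\infty$. On the other hand, $\Pad$ is self-adjoint in the energy inner product, and $a(\Pad u,u)\ge a(u,u)/L$ for $u\in V^1$. Its spectral radius, and hence $\|\Pad\|_a$, is at least $1/L$. This proves (ii).
\end{proof}

\begin{remark}
(a) Part (ii) applies to $L=3$ and $p=6$. Assumptions (FA$_1$)--(FA$_3$) hold uniformly in $h$ in that case, so the condition on $L$ in Theorems \ref{thm3} and \ref{thm4} cannot be omitted.

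(b) Since $\tau>2/L$, the order $1/L$ of the convergence factor in Theorem \ref{thm4} is sharp. Moreover, geometric convergence of the hybrid method uniformly in $h$ requires $L>1+1/\sin(\pi/p)>1+p/\pi$. We have not determined the smallest admissible $L$ for a given $p$.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BCM88} C.~Bernardi, C.~Canuto, and Y.~Maday, {\em Generalized inf-sup conditions for Chebyshev spectral approximation of the Stokes problem}, SIAM J. Numer. Anal., 25 (1988), pp.~1237--1271.
\bibitem{BCC12} A.-S.~Bonnet-Ben Dhia, L.~Chesnel, and P.~Ciarlet, Jr., {\em T-coercivity for scalar interface problems between dielectrics and metamaterials}, ESAIM Math. Model. Numer. Anal., 46 (2012), pp.~1363--1387.
\bibitem{BDGMS} N.~Bootland, V.~Dolean, I.~G.~Graham, C.~Ma, and R.~Scheichl, {\em Overlapping Schwarz methods with GenEO coarse spaces for indefinite and non-self-adjoint problems}, arXiv:2110.13537.
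\bibitem{CW92} X.-C.~Cai and O.~B.~Widlund, {\em Domain decomposition algorithms for indefinite elliptic problems}, SIAM J. Sci. Statist. Comput., 13 (1992), pp.~243--258.
\bibitem{CDFGL} T.~Chaumont-Frelet, V.~Dolean, M.~Fry, I.~G.~Graham, and M.~Langer, {\em Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method}, arXiv:2605.31552.
\bibitem{CT73} J.-M.~Combes and L.~Thomas, {\em Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973), pp.~251--270.
\bibitem{MG26} {\em Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms}, preprint, arXiv:2612.47065.
\bibitem{DRS23} L.~Diening, J.~Rolfes, and A.~J.~Salgado, {\em Pointwise gradient estimate of the Ritz projection}, arXiv:2305.03575.
\bibitem{FL13} X.~Feng and C.~Lorton, {\em On Schwarz methods for nonsymmetric and indefinite problems}, arXiv:1308.3211.
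\bibitem{GS25} J.~Galkowski and E.~A.~Spence, {\em Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems}, arXiv:2501.11060.
\bibitem{GST26} J.~Galkowski, E.~A.~Spence, and P.-H.~Tournier, {\em Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation}, arXiv:2610.11774.
\bibitem{GO12} M.~Griebel and P.~Oswald, {\em Greedy and randomized versions of the multiplicative Schwarz method}, Linear Algebra Appl., 437 (2012), pp.~1596--1610.
\bibitem{GLRS09} J.~Guzm\'an, D.~Leykekhman, J.~Rossmann, and A.~H.~Schatz, {\em H\"older estimates for Green's functions on convex polyhedral domains and their applications to finite element methods}, Numer. Math., 112 (2009), pp.~221--243.
\bibitem{HM85} D.~S.~Hochbaum and W.~Maass, {\em Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM, 32 (1985), pp.~130--136.
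\bibitem{LP22} Y.-J.~Lee and J.~Park, {\em On the linear convergence of additive Schwarz methods for the $p$-Laplacian}, arXiv:2210.09183.
\bibitem{NP24} F.~Nataf and E.~Parolin, {\em Coarse spaces for non-symmetric two-level preconditioners based on local extended generalized eigenproblems}, arXiv:2404.02758.
\bibitem{Ni82} R.~A.~Nicolaides, {\em Existence, uniqueness and approximation for generalized saddle point problems}, SIAM J. Numer. Anal., 19 (1982), pp.~349--357.
\bibitem{Os65} P.~A.~Ostrand, {\em Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc., 71 (1965), pp.~619--622.
\bibitem{RS82} R.~Rannacher and R.~Scott, {\em Some optimal error estimates for piecewise linear finite element approximations}, Math. Comp., 38 (1982), pp.~437--445.
\bibitem{Sc74} A.~H.~Schatz, {\em An observation concerning Ritz--Galerkin methods with indefinite bilinear forms}, Math. Comp., 28 (1974), pp.~959--962.
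\bibitem{SZ90} L.~R.~Scott and S.~Zhang, {\em Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.
\bibitem{Sp23} N.~Spillane, {\em Hermitian preconditioning for a class of non-Hermitian linear systems}, arXiv:2304.03546.
\bibitem{TW05} A.~Toselli and O.~Widlund, {\em Domain Decomposition Methods: Algorithms and Theory}, Springer, Berlin, 2005.
\bibitem{Xu92} J.~Xu, {\em Iterative methods by space decomposition and subspace correction}, SIAM Rev., 34 (1992), pp.~581--613.
\end{thebibliography}

\end{document}
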